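# Classification of Finite-Letter Rate-Cost Tradeoffs for Positive Markov Plants with at Least Three States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate-cost function of a control system is the least directed information per step that keeps the average cost below a given level. Atay, Chandrasekaran and Kostina gave a single-letter formula for it when the plant is static, and raised the problem of extending this to controlled Markov plants. We determine how far such an extension can go for plants with finitely many states and strictly positive transition probabilities. We ask for a formula valid for every cost on each finite action set, where several actions may share a transition matrix. The formula may use any fixed number of letters, auxiliary variables and nested optimizations. With at least three states, such a formula exists for exactly two families: static plants, and *refresh* plants, whose input sets only the probability that the state is redrawn from one fixed law. A single convex single-letter program covers both. With two or more states, if the inputs do not all have the same stationary law, a formula exists if and only if the plant is static. The proof shows that a formula would force every unique optimal distribution of beliefs to have finitely many atoms, and then constructs costs for which it has infinitely many.

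## I. Introduction

A machine that wears out, a queue that fills up, and a customer whose opinion drifts all have a state that outlives the latest decision. The standard model for such systems is a controlled Markov chain,

$$
\mathbb P\big[X_{t+1}=x'\mid X_{[t]},U_{[t]}\big]=P_{U_t}(X_t,x'), \tag{1}
$$

where $X_t$ is the state, $U_t$ is the action, and $X_{[t]}=(X_1,\dots,X_t)$. When the controller learns about the state over a link of limited rate, the benchmark for its performance is the *rate-cost function*

$$
F(D)=\lim_{n\to\infty}\ \inf\Big\{\tfrac1n I(X_{[n]}\to U_{[n]}) :\ \tfrac1n\sum_{t=1}^n\mathbb E[c(X_t,U_t)]\le D\Big\}. \tag{2}
$$

The infimum runs over causal policies $\{P_{U_t\mid X_{[t]},U_{[t-1]}}\}$, and $I(X_{[n]}\to U_{[n]})=\sum_t I(X_{[t]};U_t\mid U_{[t-1]})$ is the directed information. This function determines the operational coding rate up to an additive logarithmic term [2].

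Descriptions of (2) whose size does not grow with $n$ are known for linear quadratic Gaussian control [3], [4]. Atay, Chandrasekaran and Kostina [1] found one for static time-invariant control (STIC) systems, in which the right side of (1) does not depend on $X_t$. They pose the problem of identifying the transition kernels that admit such a description, and single out (1) as the next case. This paper solves that problem, in the sense of Definition 1 below, for positive kernels on three or more states.

*Notation.* The state space $\mathcal X$ has $d\ge2$ elements, and $\Delta$ is its probability simplex. Distributions are row vectors and functions on $\mathcal X$ are columns. We write $e_x$ for the point mass at $x$, $\mathbf 1_x$ for the indicator of $x$, and $\mathbf 1$ for the all-ones column. For a nonnegative row $r$, $|r|$ is its sum and $\log r$ is the column of its logarithms. Logarithms are natural, and $\mathrm{KL}$ is relative entropy.

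### A. Formal problem setup

A *plant* is a finite family $(P_a)_{a\in\mathcal A}$ of stochastic matrices on $\mathcal X$, one for each physical input $a$. **Throughout, all entries are positive**, and $\delta>0$ is the smallest entry.

An *action set* is a finite set $\mathcal U$ in which each action $u$ applies one input. We write $P_u$ for the matrix of that input. Several actions may apply the same input and differ only in cost, as when an action includes an estimate or a report. With a single input, $\mathcal U$ is a reproduction alphabet and $F$ is the sequential rate-distortion function of a Markov source.

A *cost* is a function $c:\mathcal X\times\mathcal U\to\mathbb R$, with columns $c_u$. Allowing negative values only shifts $D$. Let $D_{\min}(c)$ be the optimal average cost under full observation. It is the value of the linear program

$$
\min\{\mathbb E[c(X,U)]:P_{X^+}=P_X\}.
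$$

Here and below, $X^+$ is drawn from $P_U(X,\cdot)$ given all other variables.

To exclude formulas, we need to say what a formula is. Call a subset of $\mathbb R^N$ *definable* if it is described by a finite expression built from real constants, $+$, $\times$, $\exp$, $=$, $<$, logical connectives, and quantifiers over real variables. A function is definable if its graph is. Infima, suprema and limits of definable families are definable.

**Definition 1.** A plant is *finite-letter* if, for every action set, the map $(c,D)\mapsto F(D)$ on $\{D>D_{\min}(c)\}$ is definable.

This admits every expression made of finitely many minimizations and maximizations over distributions on fixed finite alphabets, with entropies and polynomials in the objective and constraints. The expression need not be convex. Its size and its real constants may depend on the plant and the action set, but not on $c$ or $D$.

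We use one result from model theory, Wilkie's theorem [5] (see also [6]): *every definable subset of $\mathbb R$ is a finite union of points and intervals.* In particular, a countable definable subset of $\mathbb R$ is finite, and a bounded definable function on $(0,\varepsilon)$ has a limit at $0$.

### B. Contributions

Call a plant

- *static* if $P_a=\mathbf 1Q_a$ for some distributions $Q_a$;
- a *refresh plant* if $P_a=\lambda_aI+(1-\lambda_a)\mathbf 1\pi$ for some $\lambda_a\in[0,1)$ and one distribution $\pi$ common to all inputs.

Consider the single-letter convex program

$$
\begin{aligned}
F_{\rm sl}(D)=\min_{P_{U',X,U}}\ & H(X^+\mid U,U')-H(X\mid U,U')\\
\text{s.t.}\ \ & \mathbb E[c(X,U)]\le D,\qquad P_{U,X^+}=P_{U',X}.
\end{aligned} \tag{3}
$$

**Theorem 1.** *For a plant with positive entries and $d\ge3$ states, the following are equivalent.*

1. *The plant is finite-letter.*
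2. *$F(D)=F_{\rm sl}(D)$ for every action set, every cost, and every $D>D_{\min}(c)$.*
3. *The plant is static or is a refresh plant.*

*When these fail, definability fails for an action set with at most $2d$ actions.*

Thus extra letters and auxiliary variables never enlarge the class of solvable plants. If any formula works for all costs, then (3) does. For a static plant, $H(X^+\mid U,U')=H(X^+\mid U)=H(X\mid U')$, so the objective is $I(X;U\mid U')$ and (3) is the formula of [1].

All inputs of a refresh plant have the same stationary law. When the choice of input can change that law, only the systems of [1] remain, and this is true for two states as well.

**Theorem 2.** *Consider a plant with positive entries and $d\ge2$ states whose matrices do not all have the same stationary law. It is finite-letter if and only if it is static.*

The proof shows in particular that no finite-letter formula covers all systems (1) with two states and three actions. Table I summarizes the results.

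**Table I.** Plants with positive entries.

| Plant | Finite-letter? |
|---|---|
| Static | Yes [1] |
| Refresh | Yes, by (3) |
| Any other plant with $d\ge3$ | No |
| $d=2$, not static, stationary laws not all equal | No |
| $d=2$, common stationary law, some negative eigenvalue | Not decided here |

Our method is to differentiate with respect to the cost. Duplicating the actions and perturbing their costs lets us read the optimal distribution of the controller's belief off the function $F$. By Wilkie's theorem, a formula forces this distribution, when unique, to have finitely many atoms. We then solve three test problems. Finiteness in each gives algebraic conditions on the plant, and together these conditions leave only the two families.

### C. Related work

*Markov plants and sources.* Dynamic programming formulations of directed-information minimization appear in [7], [8]. Dynamic rational inattention [9], [10] treats the same objective, and [10] works with posterior beliefs. Proposition 1 below is a stationary version of this familiar viewpoint. Particular costs can be solvable: the binary symmetric Markov source with Hamming distortion has a closed form [11]. The stationarity constraint in (3) is modeled on [1] and on the $Q$-graph bounds for feedback capacity [12].

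*Dynamic persuasion.* Uncontrolled refresh chains are known as homotheties in the work of Renault, Solan and Vieille [13]. Lehrer and Shaiderman [14] characterize them as the chains for which the long-run persuasion value always equals one particular static bound. That is the closest precedent for Theorem 1, and our achievability argument for refresh plants is a controlled version of the same mechanism. Our necessity result excludes every finite-letter formula, and it allows control.

*Nonexistence of formulas.* Körner [15] raised the question of formalizing single-letterization. Agarwal [16] excluded a class of formulas for a family of finite-state channels by an undecidability argument. Such an argument concerns a whole family and does not say which individual systems have formulas. Khan [17] uses definability to prove piecewise analyticity of a capacity. We know of no earlier classification of the plants whose rate-cost function is finite-letter.

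*Hidden Markov filters.* The stationary law of a filter goes back to Blackwell [18]. It is countably supported when some observation identifies the state, a case studied in [19]. Our first test problem uses this structure.

Section II states the main steps, and Section III proves them. Section IV gives examples, and Section V concludes. Theorem 2 is proved in the Appendix.

## II. Main Steps in Proof of Theorem 1

Put $\phi_u(\mu)=H(\mu P_u)-H(\mu)$. A *belief process* is a stationary sequence $(\mu_t,U_t)_{t\in\mathbb Z}$ in $\Delta\times\mathcal U$, with natural filtration $(\mathcal F_t)$, such that

$$
\mathbb E[\mu_{t+1}\mid\mathcal F_t]=\mu_tP_{U_t}. \tag{4}
$$

Let $\mathcal N$ be the set of laws of $(\mu_0,U_0)$ over all belief processes.

**Proposition 1 (Belief formulation).** *The set $\mathcal N$ is convex and weakly compact. For $D>D_{\min}(c)$ and any law of $X_1$, the limit (2) exists, and*

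$$
F(D)=\min\Big\{\int\phi_u(\mu)\,d\nu:\ \nu\in\mathcal N,\ \int\mu c_u\,d\nu\le D\Big\}. \tag{5}
$$

*Proof sketch.* Time averages of the posteriors under any policy accumulate in $\mathcal N$. Conversely, each law in $\mathcal N$ can be implemented after a geometric start-up time. See Section III-B.

**Proposition 2 (Single-letter formula).** *Let $d\ge2$ and $D>D_{\min}(c)$. Then $F(D)\ge F_{\rm sl}(D)$, with equality for static and refresh plants. For refresh plants, moreover,*

$$
F(D)=\min_{P_{X,U}}\big\{H(X^+\mid U)-H(X\mid U):\ P_{X^+}=P_X,\ \mathbb E[c(X,U)]\le D\big\}. \tag{6}
$$

*Proof sketch.* The bound is Jensen's inequality. In both families, a feasible joint law extends to a belief process. See Section III-C.

For necessity we use the Lagrangian

$$
\rho(c)=\min_{\nu\in\mathcal N}\int[\phi_u(\mu)+\mu c_u]\,d\nu. \tag{7}
$$

By (5), $\rho(c)=\inf_{D>D_{\min}(c)}[F(D)+D]$. Hence $\rho$ is definable for a finite-letter plant.

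In (7) we also allow $c(x,u)=+\infty$, with $0\cdot\infty=0$. We say that $u$ is *allowed* in $x$ when $c(x,u)<\infty$. By compactness,

$$
\rho(c)=\sup_{N\in\mathbb R}\rho(\min\{c,N\}),
$$

so definability extends to each fixed pattern of infinite entries for which $\rho$ is finite. A minimizer of (7) is called an *optimal law*.

**Proposition 3 (Finitely many atoms).** *Suppose that the plant is finite-letter, that $\rho(c)<\infty$, and that the optimal law is unique. Then the distribution of $\mu$ under that law has finitely many atoms.*

*Proof sketch.* A directional derivative of $\rho$ on a doubled action set has a corner at each atom. See Section III-D.

The next three propositions apply this to specific problems.

**Proposition 4 (Pair test).** *Suppose that the plant is finite-letter and $d\ge3$. Let $a,b$ be inputs, possibly equal, and let $M$ be the principal submatrix of $P_a$ on two states $\{i,j\}$. If $\det M\ne0$, then $(P_b(x,i),P_b(x,j))$ is a left Perron eigenvector of $M$ for every $x\notin\{i,j\}$.*

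*Proof sketch.* Force the controller to identify the state except for the distinction between $i$ and $j$. Its beliefs then follow orbits of $M$. See Section III-E.

The pair test says nothing when principal minors vanish, and all the $2\times2$ principal minors can vanish for a matrix of full rank. The next test covers that gap.

**Proposition 5 (Return test).** *Let $P$ be a matrix of a finite-letter plant, with stationary law $\pi$. For each state $o$ there is a real $\lambda_o\in(-1,1)$ such that*

$$
P^k(o,o)=\pi_o+(1-\pi_o)\lambda_o^k\qquad\text{for all }k\ge1.
$$

*Proof sketch.* Offer a finite reward for an action allowed only in $o$. The optimality equations involve the return-time law of $o$. If the beliefs are finite in number, a comparison of generating functions forces the displayed form. See Section III-G.

**Proposition 6 (Sign test).** *If $d\ge3$, no matrix of a finite-letter plant has the form $\lambda I+(1-\lambda)\mathbf 1\pi$ with $\lambda<0$.*

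*Proof sketch.* Negative correlation pushes the belief past $\pi$ after a state is identified. We design costs that make the controller acquire extra information at just that moment. The effect of this information then decays geometrically without vanishing. See Section III-H.

## III. Proofs of Theorem 1 and Intermediate Propositions

We use one inequality repeatedly. Fix a matrix $P$ of the plant and its function $\phi$. On the support of $m\in\Delta$, define

$$
\nabla\phi(m)=\log m-P\log(mP).
$$

If the support of $\mu$ lies in that of $m$, then

$$
\phi(\mu)-\mu\nabla\phi(m)=\mathrm{KL}(\mu\|m)-\mathrm{KL}(\mu P\|mP)\ \ge\ \delta\,\mathrm{KL}(\mu\|m). \tag{8}
$$

To see the inequality, write $P=\delta\mathbf 1e_x+(1-\delta)P'$ with $P'$ stochastic, and use joint convexity and data processing. Taking $m=\mathbb E\mu$ for a random $\mu$ shows that $\phi$ is strictly convex on $\Delta$. The objective of (3) equals $\mathbb E\,\phi_U(P_{X\mid U',U})$. It is a sum of perspectives of convex functions, so (3) is a convex program.

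### A. Proof of Theorem 1

Proposition 2 gives $3\Rightarrow2$. Since (3) and $D_{\min}$ are definable, $2\Rightarrow1$. Now assume statement 1. Fix a matrix $P$ of the plant, with stationary law $\pi$.

*Step 1: the spectrum.* Proposition 5 gives

$$
\operatorname{tr}P^k=1+\sum_x(1-\pi_x)\lambda_x^k,\qquad k\ge1.
$$

Geometric sequences with distinct nonzero ratios are linearly independent. So a number $\lambda\notin\{0,1\}$ has algebraic multiplicity $|C|-\pi(C)$ as an eigenvalue of $P$, where $C=\{x:\lambda_x=\lambda\}$. This is an integer only if $C$ is empty or all of $\mathcal X$. Hence all $\lambda_x$ share one value $\lambda$, and every eigenvalue other than the simple eigenvalue $1$ equals $\lambda$.

Put $K=\lambda I+(1-\lambda)\mathbf 1\pi$. Then $K$ and $P$ have the same diagonal, and $\operatorname{tr}K^2=\operatorname{tr}P^2$.

*Step 2: $P=K$.* Fix $i\ne j$, and let $M$ be the corresponding principal submatrix of $P$.

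Suppose that $\det M\ne0$. By Proposition 4, the rows $v_x=(P_{xi},P_{xj})$, $x\notin\{i,j\}$, are multiples of the left Perron vector of $M$. Stationarity gives $(\pi_i,\pi_j)=\sum_{x\notin\{i,j\}}\pi_xv_x(I-M)^{-1}$, so $(\pi_i,\pi_j)$ is such a multiple too. Let $h=\mathbf 1_i/\pi_i-\mathbf 1_j/\pi_j$. Then $Ph$ vanishes off $\{i,j\}$ and $\pi Ph=0$, so $Ph$ is a multiple of $h$. Since $h$ is not constant, Step 1 gives $Ph=\lambda h$. Coordinates $i$ and $j$ of this equation say that

$$
P_{ij}=K_{ij},\qquad P_{ji}=K_{ji}. \tag{9}
$$

If instead $\det M=0$, then

$$
P_{ij}P_{ji}=K_{ii}K_{jj}=K_{ij}K_{ji}+\lambda(K_{ii}+K_{ij}). \tag{10}
$$

Here $K_{ii}+K_{ij}>0$. When $\lambda\ne0$, each pair satisfying (10) contributes a term with the sign of $\lambda$ to $\operatorname{tr}P^2-\operatorname{tr}K^2=0$, and the other pairs contribute nothing. So (9) holds for every pair, and $P=K$.

When $\lambda=0$, both cases give $P_{ij}P_{ji}=\pi_i\pi_j$, and this also holds for $i=j$. Therefore

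$$
\sum_{i,j}\Big(\sqrt{\pi_iP_{ij}}-\sqrt{\pi_jP_{ji}}\Big)^2=2-2\sum_{i,j}\pi_i\pi_j=0.
$$

Thus $\pi_iP_{ij}=\pi_jP_{ji}=\pi_i\pi_j$, and again $P=K$.

*Step 3: comparing inputs.* We now have $P_a=\lambda_aI+(1-\lambda_a)\mathbf 1\pi^a$ for every $a$, and $\lambda_a\ge0$ by Proposition 6. If all $\lambda_a$ vanish, the plant is static.

Otherwise fix $a$ with $\lambda_a>0$. Its principal submatrix on any pair $\{i,j\}$ is invertible, with left Perron vector $(\pi^a_i,\pi^a_j)$. For any input $b$ and any $x\notin\{i,j\}$,

$$
(P_b(x,i),P_b(x,j))=(1-\lambda_b)(\pi^b_i,\pi^b_j).
$$

Proposition 4 gives $\pi^b_i/\pi^b_j=\pi^a_i/\pi^a_j$ for all pairs. Hence $\pi^b=\pi^a$, and the plant is a refresh plant.

Finally, the three tests use $d-1$, two and three actions. Proposition 3 doubles these numbers. So definability was used only for action sets of size at most $2d$. ∎

### B. Proof of Proposition 1

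Consider the laws of pairs $((\mu,U),(\tilde\mu,\tilde U))$ that have equal marginals and satisfy

$$
\mathbb E[(\tilde\mu-\mu P_U)\,g(\mu,U)]=0\quad\text{for all continuous }g. \tag{11}
$$

They form a convex, weakly compact set. Two consecutive terms of a belief process have such a law. Conversely, each such law generates a stationary Markov belief process. So $\mathcal N$, the set of their marginals, is convex and compact.

Let $G(D)$ be the right side of (5). It is convex, and it is finite for $D\ge D_{\min}(c)$, as we see by taking $\mu_t=e_{X_t}$ under full observation.

*Lower bound.* For any policy, let $\mu_t$ and $b_t$ be the laws of $X_t$ given $U_{[t]}$ and $U_{[t-1]}$, respectively. Then $\mathbb E[\mu_{t+1}\mid U_{[t]}]=b_{t+1}=\mu_tP_{U_t}$, and

$$
I(X_{[n]}\to U_{[n]})\ge\sum_{t=1}^n\mathbb E[H(b_t)-H(\mu_t)]\ge\sum_{t=1}^n\mathbb E\,\phi_{U_t}(\mu_t)-\log d.
$$

Average the laws of consecutive pairs over $t<n$. The average satisfies (11), and its marginals differ by $O(1/n)$ in total variation. Passing to weak limit points shows that the lower limit in (2) is at least $G(D)$.

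*Upper bound.* Let $(S_t)_{t\ge1}$ be a Markov chain in which $S_t$ includes $(\mu_t,U_t)$. Suppose that $\mathbb E[\mu_t\mid S_{[t-1]}]=b_t$, where $b_1$ is the law of $X_1$ and $b_{t+1}=\mu_tP_{U_t}$. We implement it as follows. On observing $X_t=x$, draw $S_t$ from its transition law reweighted by $\mu_t(x)/b_t(x)$. By induction, $(S_t)$ has the prescribed law and $X_t$ has law $\mu_t$ given $S_{[t]}$. This induces a causal policy for the actions.

For both $Z=U$ and $Z=S$, the chain rule gives

$$
I(X_{[n]}\to Z_{[n]})=H(X_1)+\sum_{t<n}H(X_{t+1}\mid X_t,U_t)-H(X_{[n]}\mid Z_{[n]}).
$$

Since $S_t$ includes $U_t$, and is drawn using only $X_t$ and $S_{t-1}$,

$$
I(X_{[n]}\to U_{[n]})\le I(X_{[n]}\to S_{[n]})=\sum_{t=1}^n\mathbb E[H(b_t)-H(\mu_t)]\le\sum_{t=1}^n\mathbb E\,\phi_{U_t}(\mu_t)+\log d.
$$

Now take $\nu\in\mathcal N$, with mean belief $\bar\mu$. Every $b_t$ with $t\ge2$ satisfies $b_t\ge\delta\bar\mu$ entrywise. Start in a waiting mode with $\mu_1=b_1$ and a fixed action. At each later step in that mode:

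- with probability $\delta$, draw $(\mu_t,U_t)$ from $\nu$ and follow a stationary Markov belief process with marginal $\nu$ from then on;
- otherwise set $\mu_t=(b_t-\delta\bar\mu)/(1-\delta)$, use the fixed action, and keep waiting.

This chain has the required conditional means, and the law of $(\mu_t,U_t)$ tends to $\nu$ in total variation. So the upper limit in (2) is at most $G(D')$ for every $D'\in(D_{\min},D)$. Convexity makes $G$ continuous at $D$, which completes the proof. ∎

### C. Proof of Proposition 2

Given a belief process, define

$$
P_{U',X,U}(u',x,u)=\mathbb E\big[\mathbf 1\{U_{-1}=u',U_0=u\}\,\mu_0(x)\big].
$$

Stationarity and (4) give $P_{U',X}=P_{U,X^+}$, and the cost is unchanged. Each $P_{X\mid U'=u',U=u}$ is a conditional mean of $\mu_0$. Jensen's inequality and (5) give $F\ge F_{\rm sl}$.

*Static plants.* Take a feasible law in (3). Let $(U_t)$ be the stationary chain with kernel $P_{U\mid U'}$, and set $\mu_t=P_{X\mid U'=U_{t-1},U=U_t}$. Given the past and $U_t=u$, the mean of $\mu_{t+1}$ is

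$$
P_{X\mid U'=u}=P_{X^+\mid U=u}=\mu_tP_u.
$$

This is a belief process with the same objective and cost, so $F\le F_{\rm sl}$.

*Refresh plants.* By Jensen's inequality, the right side of (6) is at most $F_{\rm sl}$. It remains to show that it is at least $F$. Take a feasible law in (6), and put $q_u=\mathbb P[U=u]$ and $m_u=P_{X\mid U=u}$. The constraint $P_{X^+}=P_X$ says that

$$
\pi=\sum_u\tilde q_um_u,\qquad\text{where }\ \tilde q_u=\frac{q_u(1-\lambda_u)}{\sum_vq_v(1-\lambda_v)}.
$$

Let $U_{t+1}=U_t$ with probability $\lambda_{U_t}$, and otherwise draw $U_{t+1}$ from $\tilde q$. The law $q$ is stationary for this chain. With $\mu_t=m_{U_t}$, the conditional mean of $\mu_{t+1}$ is $\lambda_{U_t}\mu_t+(1-\lambda_{U_t})\pi=\mu_tP_{U_t}$. This belief process has the objective and cost of the chosen law. ∎

### D. Proof of Proposition 3

Let $\nu$ be the optimal law. The atoms of its belief marginal form a countable set, so we can choose a column $\ell$ such that $\mu\mapsto\mu\ell$ is injective on them.

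Replace each action $u$ by two actions $(u,\pm)$ that apply the same input. For $\varepsilon>0$ and $s\in\mathbb R$, give them the costs

$$
c^{\varepsilon,s}(x,(u,\pm))=c(x,u)\pm\varepsilon(\ell(x)-s).
$$

Forgetting the sign preserves (4), and so does choosing the cheaper sign as a function of $\mu$. Hence

$$
\rho(c^{\varepsilon,s})=\min_{\nu'\in\mathcal N}\int\big[\phi_u(\mu)+\mu c_u-\varepsilon|\mu\ell-s|\big]\,d\nu'.
$$

If $\nu_\varepsilon$ is a minimizer, comparison of the two problems gives

$$
\int|\mu\ell-s|\,d\nu\ \le\ \frac{\rho(c)-\rho(c^{\varepsilon,s})}{\varepsilon}\ \le\ \int|\mu\ell-s|\,d\nu_\varepsilon.
$$

The objective in (7) is lower semicontinuous. So every limit point of $\nu_\varepsilon$ as $\varepsilon\downarrow0$ is optimal for $c$, and therefore equals $\nu$. The middle term thus tends to $\int|\mu\ell-s|\,d\nu$, which is consequently a definable function of $s$.

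This function fails to be differentiable exactly at the atoms of $\mu\ell$. These form a countable definable set, which must be finite. ∎

### E. Proof of Proposition 4

For each $x\notin\{i,j\}$, take an action named $x$ that is allowed only in $x$ and applies $b$. Take one more action $*$, allowed exactly in $\{i,j\}$, that applies $a$. All finite costs are zero.

Consider any belief process of finite cost. The belief $\mu_t$ is supported on the allowed set of $U_t$, and these sets partition $\mathcal X$. By (4), the vector $\mathbb E[\mu_t\mathbf 1\{U_t=u\}\mid\mathcal F_{t-1}]$ is the restriction of $\mu_{t-1}P_{U_{t-1}}$ to the allowed set of $u$.

Let $\bar P$ have rows $i,j$ from $P_a$ and its other rows from $P_b$. Then $\bar\mu=\mathbb E\mu_0$ is the stationary law of $\bar P$. For $k\ge1$, put

$$
E_{x,k}=\{U_{-k}=x,\ U_{-k+1}=\dots=U_0=*\},\qquad v_x=(P_b(x,i),P_b(x,j)).
$$

Iterating the restriction rule gives

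$$
\mathbb E[\mu_0\mathbf 1_{E_{x,k}}]=\bar\mu(x)\,v_xM^{k-1}.
$$

A run of $k$ actions $*$ has probability at most $(1-\delta)^k$. So the events $E_{x,k}$ and $\{U_0=x\}$ form a partition up to a null set. Their probabilities, and the conditional means of $\mu_0$ on them, are the same for all processes of finite cost.

By strict convexity, the objective is smallest exactly when $\mu_0$ is constant on each of these events. This is attained by running the stationary chain $\bar P$, taking the only allowed action, and letting $\mu_t$ be the law of $X_t$ given the actions up to time $t$. The optimal law is therefore unique, and it has an atom in the direction of every $v_xM^k$.

By Proposition 3, two of these directions coincide for each $x$. Since $M$ is invertible, $v_x$ is an eigenvector of some positive power of $M$. As $v_x$ is positive, it is a Perron vector. ∎

### F. A verification lemma

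The other two tests share a structure. All actions apply one matrix $P$, with stationary law $\pi$. The action set consists of a default action $*$ and a set $\mathcal R$ of *reports*. One report, called $\mathsf{on}$, is allowed only in a fixed state $o$.

A *node* $s=(u,k)\in\mathcal R\times\{0,1,\dots\}$ records the last report and its age. Write $su$ for the node reached from $s$ by action $u$. Thus $su=(u,0)$ for a report $u$, and $(u,k)*=(u,k+1)$. The *root* is $s_0=(\mathsf{on},0)$.

Suppose that we are given beliefs $m_s$, transition probabilities $T(s,u)$, uniformly bounded columns $w_s$, and a number $\kappa$. Assume that the support of $m_{su}$ is the allowed set of $u$. On that set, define

$$
g_{s,u}=\nabla\phi(m_{su})+c_u+Pw_{su}-w_s-\kappa\mathbf 1.
$$

**Lemma 1.** *Suppose that the following hold for some $\eta>0$.*

- *(a) For every node, $m_sP=\sum_uT(s,u)m_{su}$, and the vectors $m_{su}$ with $T(s,u)>0$ are linearly independent.*
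- *(b) If $T(s,u)>0$, then $g_{s,u}=0$. Otherwise $g_{s,u}\ge\eta$ entrywise.*
- *(c) For $s\ne s_0$, we have $T(s,\mathsf{on})\ge\eta$ and $m_s(o)\le\pi_o-\eta$.*

*Then every optimal belief process satisfies $\mu_t=m_{S_t}$ almost surely, where $S_t$ is the node determined by its actions up to time $t$. The optimal law is unique, and it has an atom at $m_s$ for every node reachable from $s_0$ under $T$.*

*Proof.* By (c), the chain on nodes defined by $T$ has a unique stationary law, which is positive on all nodes reachable from $s_0$. By (a), this chain gives a belief process. We call it the candidate.

Take any belief process with finite objective $J$ in (7), and any adapted node sequence with $S_t=S_{t-1}U_t$. Put

$$
G_t=\phi(\mu_t)+\mu_tc_{U_t}+\mu_tPw_{S_t}-\mu_tw_{S_{t-1}}-\kappa.
$$

By (8) and (b),

$$
G_t\ge\mu_tg_{S_{t-1},U_t}+\delta\,\mathrm{KL}(\mu_t\|m_{S_t})\ge0. \tag{12}
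$$

By (4), $\mathbb E[\mu_tw_{S_{t-1}}]=\mathbb E[\mu_{t-1}Pw_{S_{t-1}}]$. The terms in $w$ telescope, and

$$
\sum_{t=1}^n\mathbb EG_t=n(J-\kappa)+O(1).
$$

Hence $J\ge\kappa$. The candidate has $G_t=0$, so $\rho(c)=\kappa$. Every optimal process therefore has $\sum_{t\ge1}\mathbb EG_t<\infty$.

Fix an optimal process, and let $E\in\mathcal F_0$ be the event that $\mathsf{on}$ is not used at any time $t\le0$. By stationarity, almost surely on $E$ it is never used at all. Run the nodes from $S_0=s_0$. By (12) and Pinsker's inequality, $\mathbb E\|\mu_t-m_{S_t}\|_1\to0$. So (c) gives

$$
\limsup_{t\to\infty}\mathbb E[\mu_t(o)\mathbf 1_E]\le(\pi_o-\eta)\,\mathbb P[E].
$$

But (4) gives $\mathbb E[\mu_t\mathbf 1_E]=\mathbb E[\mu_0\mathbf 1_E]P^t\to\mathbb P[E]\,\pi$. Thus $\mathbb P[E]=0$.

We may now define $S_t$ from the most recent report. This sequence is stationary, so $\mathbb EG_t$ is constant, and hence zero. By (12), $\mu_t=m_{S_t}$, and only transitions with $T>0$ occur. Equation (4) and the independence in (a) then force

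$$
\mathbb P[U_{t+1}=u\mid\mathcal F_t]=T(S_t,u).
$$

So the process has the law of the candidate. ∎

### G. Proof of Proposition 5

Let $\tau=\min\{t\ge1:X_t=o\}$ for the chain $P$. Put $f_j=\mathbb P_o[\tau=j]$ and $\bar f=\mathbb E_o\tau$. Every $f_j$ is positive, and $\tau$ has geometric tails from every starting state.

*Step 1: a candidate.* Given $\gamma\in[0,\tfrac12]^{\mathbb N}$, define rows $r_k$ recursively. Start with $r_0=e_o$ and $y_0=1$. For $k\ge1$, let $p_k=(r_{k-1}P)(o)$, and obtain $r_k$ from $r_{k-1}P$ by replacing this entry with $y_k=\gamma_kp_k$. Decomposing by the last visit to $o$ gives

$$
p_k=\sum_{j=1}^kf_j\,y_{k-j}. \tag{13}
$$

Both $|r_k|$ and all entries of $r_{k-1}P$ lie in $[\delta|r_{k-1}|,|r_{k-1}|]$. Therefore

$$
\delta^{j+1}\le p_{k+j}/p_k\le1/\delta. \tag{14}
$$

Fix $0<\varepsilon<\delta^3/2$, and consider the map

$$
\gamma\longmapsto\Big(\varepsilon\prod_{j\ge1}(p_{k+j}/p_k)^{f_j}\Big)_{k\ge1}.
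$$

By (14), it sends $[0,\tfrac12]^{\mathbb N}$ into itself and is continuous in the product topology. The Schauder–Tychonoff theorem gives a fixed point. At that point $0<\gamma_k\le\varepsilon/\delta$, and

$$
y_k=\varepsilon\prod_{j\ge1}p_{k+j}^{f_j},\qquad k\ge1. \tag{15}
$$

*Step 2: verification.* Use the actions $\mathsf{on}$ and $*$, with $c_*=0$. Nodes are now just ages $k\ge0$. Put $m_k=r_k/|r_k|$ and

$$
T(k,\mathsf{on})=\frac{p_{k+1}-y_{k+1}}{|r_k|}\ge\frac\delta2,\qquad T(k,*)=\frac{|r_{k+1}|}{|r_k|}.
$$

Condition (a) of Lemma 1 holds by construction. Condition (c) holds because $m_k(o)\le\varepsilon/\delta^2<\delta/2$ for $k\ge1$, while $\pi_o\ge\delta$.

Set $\kappa=(\log\varepsilon)/\bar f$ and

$$
w_{k-1}(x)=\log r_k(x)-\mathbb E_x[\log p_{k+\tau}+\kappa\tau],\qquad k\ge1.
$$

By (15), $w_k(o)=0$ for all $k$. The other entries are uniformly bounded, by (14) and the bounds preceding it. Conditioning on the first step of the chain gives

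$$
\big(P[w_k-\log(r_kP)]\big)(x)=-\mathbb E_x[\log p_{k+\tau}+\kappa(\tau-1)].
$$

Since $\nabla\phi(m_k)=\log r_k-P\log(r_kP)$, this says that $g_{k-1,*}=0$. Since $w_k(o)$ does not depend on $k$, one choice of $c(o,\mathsf{on})$ makes every $g_{k,\mathsf{on}}$ zero. So (b) holds as well.

Lemma 1 and Proposition 3 now show that the set $\{m_k\}$ is finite.

*Step 3: the tails are geometric.* Suppose that $m_k=m_l$ with $k,l\ge1$. Form the stationary Markov chain on pairs $(\mu,u)$ whose consecutive terms have the same law as in the candidate. This is also an optimal belief process. With positive probability it visits $m_0,m_1,\dots,m_k$ and then moves to $m_{l+1}$ under action $*$. By Lemma 1, $m_{l+1}=m_{k+1}$. Hence $(m_k)$ is eventually periodic.

The ratio $|r_{k+1}|/|r_k|$ equals $(m_kP)(x)/m_{k+1}(x)$ for any $x\ne o$, so it is eventually periodic too. It follows that, for some $\sigma\in[\delta,1]$, the sequences $\sigma^{-k}y_k$ and $\sigma^{-k}p_k$ eventually agree with positive periodic sequences $(Y_k)_{k\in\mathbb Z}$ and $(Z_k)_{k\in\mathbb Z}$.

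Both rescaled sequences are bounded above and away from zero, so (13) forces $\sum_jf_j\sigma^{-j}<\infty$. Letting $k\to\infty$ along residue classes in (13) and (15) gives

$$
Z_k=\sum_{j\ge1}f_j\sigma^{-j}Y_{k-j},\qquad Y_k=\varepsilon\sigma^{\bar f}\prod_{j\ge1}Z_{k+j}^{f_j}.
$$

All weights are positive. If $Y$ were not constant, these equations would give

$$
\frac{\max Z}{\min Z}<\frac{\max Y}{\min Y}\le\frac{\max Z}{\min Z}.
$$

So both sequences are constant. For large $k$ we have $y_k=A\sigma^k$ and $p_k=B\sigma^k$, where $A=\varepsilon\sigma^{\bar f}B\le\varepsilon B$.

*Step 4: the sequences are geometric from the start.* Let $y(z)$, $p(z)$ and $f(z)$ be the generating functions of the three sequences. They are rational, and $f=p/y$ by (13).

Suppose that $p_k\ne B\sigma^k$ for some $k\ge2$. Let $L$ be the largest such index, and put $t=p_L/(B\sigma^L)\ne1$. By (15),

$$
y_k=A\sigma^k\quad(k\ge L),\qquad y_{L-1}=A\sigma^{L-1}t^{f_1}.
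$$

Thus $p(z)-B/(1-\sigma z)$ is a polynomial of degree $L$, and $y(z)-A/(1-\sigma z)$ is a polynomial of degree $L-1$. Comparing leading coefficients shows that the rational function $f$ has the finite limit

$$
\lim_{z\to\infty}\frac{f(z)}z=\frac{B\sigma}{A}\cdot\frac{t-1}{t^{f_1}-1}\ \ge\ \frac\delta\varepsilon.
$$

The last step uses $(t-1)/(t^{f_1}-1)\ge1$, which holds because $0<f_1<1$.

But $f$ does not depend on $\varepsilon$, so this is impossible once $\varepsilon$ is small enough. For such an $\varepsilon$, we have $p_k=B\sigma^k$ for all $k\ge2$. By (15), $y_k=A\sigma^k$ for all $k\ge1$.

*Step 5: return probabilities.* The renewal equation gives

$$
\sum_{k\ge0}P^k(o,o)z^k=\frac1{1-f(z)}=\frac{(1-\sigma z)\,y(z)}{(1-\sigma z)(y(z)-p(z))}.
$$

The numerator is a polynomial of degree at most one. The denominator is a real polynomial of degree at most two with constant term $1$. Since $P^k(o,o)\to\pi_o>0$, the denominator vanishes at $z=1$, so it equals $(1-z)(1-\lambda_oz)$ for a real $\lambda_o$.

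The convergence to $\pi_o$ is geometric, so subtracting $\pi_o/(1-z)$ removes the pole at $1$. What remains is $(1-\pi_o)/(1-\lambda_oz)$. This is the claimed formula, and convergence gives $|\lambda_o|<1$. ∎

### H. Proof of Proposition 6

Let $P=\lambda I+(1-\lambda)\mathbf 1\pi$ with $\lambda<0$. Positivity implies $\lambda>-1$. Fix a state $o$, and let $\bar\pi$ be $\pi$ conditioned on $x\ne o$. Since $d\ge3$, there is a nonzero row $\xi$ with $\xi(o)=0$ and $\xi\mathbf 1=0$. Write

$$
[p,\zeta]=pe_o+(1-p)\bar\pi+\zeta\xi,\qquad L(p)=\pi_o+\lambda(p-\pi_o).
$$

Then $[p,\zeta]P=[L(p),\lambda\zeta]$. We have $0<L(1)<\pi_o$, and $\pi_o<L(p)<1$ for $0\le p<\pi_o$.

Choose $L(1)<y'<y<\pi_o$, and put

$$
q=1-\frac{L(1)}{y'},\qquad \theta_p=\frac{1-L(p)}{1-y}\quad\text{for }p\in\{0,y',y\}.
$$

These numbers lie in $(0,1)$. Take $y$ close enough to $\pi_o$ that $\theta_y>|\lambda|$.

*The candidate.* Use the default action $*$ with zero cost, the report $\mathsf{on}$, and a report $\mathsf{off}$ allowed exactly in $\mathcal X\setminus\{o\}$. For small $\varepsilon>0$, set

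$$
m_{s_0}=e_o,\qquad m_{(\mathsf{off},0)}=\Big[0,\frac\varepsilon q\Big],\qquad m_{(\mathsf{on},1)}=\Big[y',-\frac{\varepsilon}{1-q}\Big].
$$

At the root, take $T(s_0,\mathsf{off})=q$ and $T(s_0,*)=1-q$. At any other node $s$, with $m_s=[p,\zeta]$, take

$$
T(s,*)=\theta_p,\qquad T(s,\mathsf{on})=1-\theta_p,\qquad m_{s*}=[y,\lambda\zeta/\theta_p].
$$

All second coordinates are $O(\varepsilon)$, uniformly over the nodes. So for small $\varepsilon$ these vectors are distributions with the required supports. Conditions (a) and (c) of Lemma 1 follow by substitution.

Along the nodes $(\mathsf{on},k)$ with $k\ge2$, the second coordinate is nonzero and is multiplied by $\lambda/\theta_y\in(-1,0)$ at each step. There are therefore infinitely many reachable beliefs. By Lemma 1 and Proposition 3, it remains only to arrange condition (b).

*The equalities in (b).* For $s\ne s_0$, put $w_s=\log m_{s*}+\gamma\mathbf 1_o$, where $\gamma$ is a constant to be chosen. If $s'$ is a node with $m_{s'}(o)=y$, then

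$$
\log m_{s'*}-\log(m_{s'}P)=-(\log\theta_y)\mathbf 1+\beta\mathbf 1_o,\qquad \beta=\log\frac{y\theta_y}{L(y)}.
$$

Apply this with $s'=s*$, and use $P\mathbf 1_o=\lambda\mathbf 1_o+(1-\lambda)\pi_o\mathbf 1$. For every $s\ne s_0$, we obtain

$$
g_{s,*}=\big[\lambda(\beta+\gamma)-\gamma\big]\mathbf 1_o+\big[(1-\lambda)\pi_o(\beta+\gamma)-\log\theta_y-\kappa\big]\mathbf 1.
$$

Choose $\gamma$ and then $\kappa$ to make both brackets zero. Next, define $w_{s_0}$ by $g_{s_0,*}=0$, and define $c_{\mathsf{off}}$ by $g_{s_0,\mathsf{off}}=0$. Finally, choose $c(o,\mathsf{on})$ so that $g_{s,\mathsf{on}}=0$ for all $s\ne s_0$. One choice suffices, because $w_s(o)=\log y+\gamma$ at all these nodes.

*The inequalities in (b).* For $s\ne s_0$, the unused transitions have

$$
g_{s_0,\mathsf{on}}(o)=(w_s-w_{s_0})(o),\qquad g_{s,\mathsf{off}}(x)=(w_{s_0}-w_s)(x)\quad(x\ne o). \tag{16}
$$

At $\varepsilon=0$, all $w_s$ with $s\ne s_0$ coincide. Subtracting the equations $g_{s_0,*}=0$ and $g_{s,*}=0$ shows that, as $\varepsilon\to0$,

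$$
w_{s_0}-w_s\ \longrightarrow\ v:=\nabla\phi([y',0])-\nabla\phi([y,0]),
$$

uniformly in $s\ne s_0$.

The column $v$ lies in the span of $\mathbf 1$ and $\mathbf 1_o$. Let $v_1$ be its value at $o$ and $v_0$ its value elsewhere. By (8), $[y',0]v>0>[y,0]v$. So the affine function $p\mapsto pv_1+(1-p)v_0$ is positive at $y'$ and negative at $y>y'$. Hence $v_0>0>v_1$. For small $\varepsilon$, all quantities in (16) are bounded below by a positive constant. ∎

## IV. Examples

*Paying for persistence.* Take a refresh plant with uniform $\pi$. An action consists of an input $a$ with price $k_a$ and an estimate $\hat x$, and it costs $k_a+\mathbf 1\{x\ne\hat x\}$. Define

$$
h_d(t)=-t\log\frac{t}{d-1}-(1-t)\log(1-t),\qquad R_a(t)=h_d\Big(\lambda_at+(1-\lambda_a)\frac{d-1}{d}\Big)-h_d(t).
$$

Program (6) is convex and invariant under permutations of the states. Averaging over these permutations gives

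$$
F(D)=\min\Big\{\sum_aq_aR_a(t_a):\ \sum_aq_a(k_a+t_a)\le D\Big\},\qquad D>\min_ak_a,
$$

where $q$ is a distribution on the inputs and $t_a\in[0,1]$. With $d=2$ and one input of price zero, this recovers the formula of [11] for positively correlated sources.

*A static system that sometimes sticks.* Take positive distributions $Q_a$ that are not all equal, and let

$$
P_a=\lambda I+(1-\lambda)\mathbf 1Q_a.
$$

The binary example of [1] has $Q_0=(0.6,0.4)$ and $Q_1=(0.3,0.7)$. At $\lambda=0$ the plant is static and (3) is exact. For every $\lambda\in(0,1)$, however small, the stationary law of $P_a$ is still $Q_a$, and Theorem 2 shows that the plant is not finite-letter.

## V. Conclusion

Among Markov plants with positive entries and at least three states, a finite-letter rate-cost formula valid for all costs and action sets exists exactly for static and refresh plants. The convex program (3) is such a formula in both cases. If the inputs have different stationary laws, the STIC systems of [1] are the only finite-letter plants, even with two states.

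Further exact solutions for other positive plants on three or more states must therefore restrict the cost or the action set. Two cases are left open. One is that of two-state plants with a common stationary law and a negative eigenvalue. The other is that of kernels with zero entries, where (8) need not be strict and other solvable families may occur.

## Appendix: Proof of Theorem 2

Static plants are finite-letter by Proposition 2. For $d\ge3$, the converse follows from Theorem 1, since the matrices of a refresh plant share a stationary law.

Let $d=2$, and suppose that the plant is finite-letter but not static. Every matrix has the form $\lambda_aI+(1-\lambda_a)\mathbf 1\pi^a$ with $|\lambda_a|<1$. Choose $a$ with $\lambda:=\lambda_a\ne0$, and then $b$ with $\pi^b\ne\pi^a$. Put $\beta=\lambda_b$.

Choose a column $\ell$ with $\pi^a\ell=0$ and $\pi^aP_b\ell=1$. In the coordinate $z=\mu\ell$, input $a$ acts by $z\mapsto\lambda z$, and input $b$ acts by $z\mapsto1+\beta z$.

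*Reduction to zero rate.* For any belief process,

$$
\mathbb E\,\phi_{U_0}(\mu_0)=\mathbb E[H(\mu_0P_{U_0})-H(\mu_1)]\ge0.
$$

By strict concavity of entropy, equality holds exactly when $\mu_{t+1}=\mu_tP_{U_t}$ almost surely. Call such a process *blind*. By compactness, $\lim_{\varepsilon\downarrow0}\rho(\varepsilon c)/\varepsilon$ is the least mean cost of a blind process. This minimum is therefore definable in $c$.

Take three actions. Two apply $a$ and have costs $\pm(1-|\lambda|)\ell$. The third applies $b$ and has constant cost $1-\theta$. At an $a$-step, the cheaper sign costs $|\lambda z_t|-|z_t|$. Add the term $|z_t|-|z_{t+1}|$, which has mean zero. The least mean cost of a blind process becomes

$$
\rho_0(\theta)=\min\ \mathbb E\big[(\psi(z_0)-\theta)\mathbf 1_E\big],\qquad \psi(z)=1+|z|-|1+\beta z|,
$$

where $E$ is the event that $b$ is applied at time $0$. Note that $\psi(z)\ge(1-|\beta|)|z|$, and that $\psi(z)=|z|-\beta z$ whenever $1+\beta z\ge0$.

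It follows that the function

$$
\Theta(R)=\inf\{\theta:\rho_0(\theta)\le-R\}=\inf\Big\{\mathbb E[\psi(z_0)\mid E]+\frac{R}{\mathbb P[E]}\Big\},\qquad R>0, \tag{17}
$$

is definable. The last infimum runs over blind processes with $\mathbb P[E]>0$.

*Asymptotics of $\Theta$.* Put $\psi_k=|\lambda|^k-\beta\lambda^k>0$ and

$$
h(R)=\min_{k\ge0}\,[\psi_k+R(k+1)].
$$

Then $h(R)=O(R\log(1/R))$ as $R\downarrow0$. We claim that

$$
\Theta(R)=h(R)+O\big(h(R)^{3/2}\big)=h(R)+o(R). \tag{18}
$$

For the upper bound, take the minimizing $k$. Repeat $k$ steps of $a$ followed by one step of $b$, with a uniformly random phase. Then $\mathbb P[E]=1/(k+1)$. On $E$ we have $z_0=\lambda^k/(1-\beta\lambda^k)$, so $\psi(z_0)=\psi_k/(1-\beta\lambda^k)$. Since $|\lambda|^k\le h/(1-|\beta|)$, this gives $\Theta\le h+O(h^2)$.

For the lower bound, consider a process whose value in (17) is at most $2h$. On $E$, let $K$ be the number of $a$-steps since the previous $b$-step, and let $z'$ be the coordinate at that $b$-step. Then

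$$
z_0=\lambda^K(1+\beta z').
$$

By Kac's recurrence formula, $\mathbb E[K+1\mid E]\le1/\mathbb P[E]$. By stationarity, $z'$ and $z_0$ have the same law given $E$. Hence $\mathbb E[|z'|\mid E]=O(h)$, and $|z'|\le\sqrt h$ with conditional probability $1-O(\sqrt h)$.

On that event, for small $R$, we have $|\beta z_0|\le1$ and

$$
\psi(z_0)+R(K+1)=(1+\beta z')\psi_K+R(K+1)\ge(1-\sqrt h)\,h.
$$

The left side is nonnegative everywhere. Taking conditional expectations proves (18).

*Oscillation.* For small $R$, the minimizing $k$ is at least $2$. Since $\psi_{k+2}=\lambda^2\psi_k$, we get $h(\lambda^2R)=\lambda^2(h(R)+2R)$. So the continuous function

$$
\chi(R)=\frac{h(R)}R-\frac{\log R}{\log|\lambda|}
$$

satisfies $\chi(\lambda^2R)=\chi(R)$ for all small $R$. It is not constant on any interval, because $h$ is piecewise affine and $R\log R$ is not.

By (18), the definable function $\Theta(R)/R-\log R/\log|\lambda|$ equals $\chi(R)+o(1)$. It is bounded near $0$ and has no limit there. This contradicts Wilkie's theorem. ∎
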